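# Minimax Regret of Online Clustering of Bandits as a Function of Cluster Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online clustering of bandits, $N$ users share $K$ arms in $\mathbb R^d$ and form at most $C$ unknown clusters, whose mean rewards are separated by at least $\Delta$. Without feature diversity, the existing $\widetilde{\mathcal O}(d\sqrt{CT})$ guarantee pays more than $Nd\Delta^{-4}$ to identify the clusters, and it deteriorates when some user is rare. We determine the minimax regret of this problem. With $S=N/\Delta^2$ and $G(t)=\min\{t,\sqrt{Ndt},\sqrt{C(N+d\sqrt N)t}\}$, it is

$$\min\Big\{G(T),\ \ \sqrt{dCT}+S,\ \ G(S)+\sqrt{C(N+d)T}+(dCST)^{1/3}\Big\}$$

up to factors polylogarithmic in $N,d,K,T$. The upper bound holds for all parameters and all arrival distributions. The lower bound uses polynomially many arms and holds once $C$, $d$ and $1/\Delta$ exceed polylogarithmic thresholds. The third expression describes a regime in which the optimal learner clusters only a random sample of the users. We also give a polynomial-time algorithm that attains the second expression without knowing $C$ or $\Delta$, and we prove that the full rate is unattainable when $\Delta$ is unknown.

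## 1 Introduction

A learner serving many users can save samples by pooling users with equal expected rewards (Gentile et al., 2014). Most analyses recover these groups by assuming that the arm features are random and excite every direction. Anonymous (2026) removes this assumption for a fixed arm set. For $p\in(1/2,1)$, their algorithm `TRIBE` has regret

$$\widetilde{\mathcal O}\Big(d\sqrt{CT}+(Nd)^pT^{1-p}+Nd\,(N\pi_{\min})^{-\frac1{1-p}}\Delta_{\mathcal B}^{-\frac2{1-p}}\Big).\tag{1}$$

Here $\pi_{\min}$ is the smallest arrival probability, and $\Delta_{\mathcal B}$ is the cluster gap measured on a basis $\mathcal B$ of the arms.

Eq. (1) shows that clustering is eventually free. It does not say how soon this can happen, or what can be achieved before then. We answer both questions. Our contributions are as follows.

- **Learning without prior knowledge.** Given the same information as `TRIBE`, a polynomial-time algorithm has regret $\widetilde{\mathcal O}(\sqrt{dCT\min\{d,\log 2K\}}+N/\Delta_{\mathcal B}^2)$. The second term of Eq. (1) disappears. The third loses $d$ and $\pi_{\min}$, and its gap exponent falls from above $4$ to $2$ (see Theorem 1).
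- **The minimax rate.** We prove matching upper and lower bounds jointly in $N,d,C,\Delta,T$. The rate includes a regime of $T^{1/3}$ growth (see Theorems 2 and 3).
- **A limit on adaptation.** An algorithm that does not know $\Delta$ must lose a polynomial factor against the minimax rate for some value of $\Delta$ (see Theorem 4).

## 2 Related Work

Gentile et al. (2014) and Li et al. (2025) identify clusters under stochastic feature diversity, and Cherkaoui et al. (2025) do so with arms spanning $\mathbb R^d$. The closest work is Anonymous (2026), whose model and gap we use.

For arms without features, Lee et al. (2023) prove regret $\widetilde{\mathcal O}(\sqrt{C^3(N+K)T})$, and Lu & Zhang (2026) obtain the optimal $\widetilde{\mathcal O}(\sqrt{C(N+K)T})$. These bounds need no separation and do not benefit from it. Our gap-free bound replaces $K$ by $d\sqrt N$, which is an improvement when $K\gg d\sqrt N$. Theorem 3 shows that $K$ cannot be replaced by $d$.

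Several of our tools come from earlier work.

- Lemma 1 combines `EXP4` (Auer et al., 2002) with the optimistic linear estimates of Bartlett et al. (2008).
- Lemma 2 uses the multiscale sampling known in property testing as Levin's work investment strategy. Graf et al. (2025) likewise cluster from bandit feedback by searching for a discriminating feature.
- Grouping users by frequency follows Lee et al. (2023).
- Inverse-gap weights go back to Abe & Long (1999). We use them with the epoch induction of Simchi-Levi & Xu (2022) and the reweighted designs of Zhu et al. (2022).
- Halving the arm set after fitting a uniform sample is inspired by Cohen et al. (2015).
- The index in Lemma 5 adapts the unbalanced bonuses of Lattimore (2015).
- In offline mixed linear regression, Kong et al. (2020) estimate second moments from small tasks and cluster a few large ones. Both ideas have counterparts here.
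- The lower bound hides a sign by the standard device of moment matching.

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $\boldsymbol V^+$ for the pseudoinverse, and $a\lesssim b$ for an inequality up to an absolute constant. For $\delta\in(0,1)$ and a large absolute constant $c_0$, set

$$L=\lceil c_0\log(2NdT/\delta)\rceil,\qquad \Lambda=L+\log K .$$

### 3.2 Problem Formulation

The learner knows $N$, $T$, the arms $\boldsymbol x_1,\dots,\boldsymbol x_K\in\mathbb R^d$, and a subset $\mathcal B$ of the arms that is a basis of their nonzero span. User $i\in[N]$ has an unknown parameter $\boldsymbol\theta_i^\star$. Put $\mu_i(a)=\boldsymbol x_a^\top\boldsymbol\theta_i^\star$ and $\mu_i^\star=\max_a\mu_i(a)$.

In round $t$, a user $u_t$ arrives from a fixed unknown distribution, independently of the past. The learner picks $a_t$ and observes $y_t=\mu_{u_t}(a_t)+\zeta_t$. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(\mu^\star_{u_t}-\mu_{u_t}(a_t))$.

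**Assumption 1 (Noise).** *Given the past, $u_t$, $a_t$ and the learner's coins so far, $\zeta_t$ is $1$-sub-Gaussian.*

**Assumption 2 (Norms).** *All arms and parameters lie in the Euclidean unit ball.*

**Definition 1 (Observable clusters and gap; Anonymous, 2026).** Users $i$ and $j$ share a *cluster* if $\mu_i=\mu_j$. The *gap* is

$$\Delta_{\mathcal B}=\min_{\mu_i\ne\mu_j}\Big(\frac1{|\mathcal B|}\sum_{a\in\mathcal B}(\mu_i(a)-\mu_j(a))^2\Big)^{1/2}\in(0,2].$$

We set $\Delta_{\mathcal B}=2$ when there is one cluster.

For $C\in[N]$ and $\Delta\in[0,2]$, a *$(C,\Delta)$-instance* has at most $C$ clusters and satisfies $\Delta_{\mathcal B}\ge\Delta$. Define

$$S=\frac N{\Delta^2},\qquad G(t)=\min\Big\{t,\ \sqrt{Ndt},\ \sqrt{C(N+d\sqrt N)\,t}\Big\},$$

$$\Psi=\min\Big\{G(T),\ \ \sqrt{dCT}+S,\ \ G(S)+\sqrt{C(N+d)T}+(dCST)^{1/3}\Big\}.\tag{2}$$

When $\Delta=0$, we have $S=\infty$ and $\Psi=G(T)$.

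## 4 Algorithms

Each expression in Eq. (2) has its own algorithm. `Halve` never recovers the clusters, `Audit` labels every user, and `Panel` labels a random sample. The proofs of the lemmas below are in Appendix A.

A *design* for vectors $\boldsymbol z_1,\dots,\boldsymbol z_K\in\mathbb R^d$ is a distribution $q$ such that $\boldsymbol V=\sum_aq(a)\boldsymbol z_a\boldsymbol z_a^\top$ has range $\mathrm{span}\{\boldsymbol z_a\}$ and $\max_a\boldsymbol z_a^\top\boldsymbol V^+\boldsymbol z_a\le d$. A design always exists (Kiefer & Wolfowitz, 1960).

**Exponential weights.** Consider finitely many policies $\rho$, each mapping a context $\xi_t$ to an arm. The context is known before the arm is drawn and includes $u_t$. Fix a prior $\nu$, used as the initial weights, a rate $\eta\le1/(2d)$, and a design $q^\circ$ for the arms.

Let $q_t$ be the law of $\rho(\xi_t)$ under the normalized weights. Draw $a_t\sim p_t=(1-\eta d)q_t+\eta d\,q^\circ$ and set

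$$\boldsymbol V_t=\sum_ap_t(a)\boldsymbol x_a\boldsymbol x_a^\top,\qquad Z_t(a)=\boldsymbol x_a^\top\boldsymbol V_t^+\boldsymbol x_{a_t}y_t,\qquad v_t(a)=\boldsymbol x_a^\top\boldsymbol V_t^+\boldsymbol x_a .$$

Multiply the weight of $\rho$ by $\exp(\eta Z_t(a)+3\eta^2v_t(a))$, where $a=\rho(\xi_t)$.

**Lemma 1 (Exponential weights).** *With high probability, for all $t$ and $\rho$,*

$$\sum_{\tau\le t}\big(\mu_{u_\tau}(\rho(\xi_\tau))-\mu_{u_\tau}(a_\tau)\big)\lesssim\eta dt+\frac{L+\log(1/\nu(\rho))}\eta .$$

Let `Base` run this procedure with the uniform prior on constant policies, restarted on periods of length $2^j$ with $\eta=\min\{1/(2d),\sqrt{\Lambda/(d2^j)}\}$. When it serves users from one cluster, its regret after $s$ rounds is at most $\sqrt{Ds}$ for every $s$, where $D=\mathcal O(d\Lambda)$.

**Fingerprints.** A *level* is a power of two $s\le128L^2T$. For each level and each $h\in\{0,\dots,\log_2s\}$, draw once a list of $L2^h$ independent uniform arms from $\mathcal B$. A user takes a *level-$s$ fingerprint* by pulling each entry of list $h$ exactly $s2^{-h}$ times, for every $h$, and recording the averages. This takes at most $L^2s$ visits.

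Two fingerprints of one level *conflict* if their averages differ by more than $2\sqrt{2L2^h/s}$ on an entry of some list $h$. Labels are assigned by the *leader rule*. A user takes the label of the first leader with whom it does not conflict. If there is no such leader, it becomes the leader of a new label.

**Lemma 2 (Fingerprints).** *Consider a $(C,\Delta)$-instance with $S\le T$, and let $s_\Delta$ be the least power of two that is at least $64L^2/\Delta^2$. With high probability, users in one cluster never conflict, and users in different clusters always conflict at level $s_\Delta$.*

The leader rule therefore creates at most $C$ labels at any level, and at level $s_\Delta$ the labels are the clusters.

**Auditing the labels.** Algorithm 1 starts with coarse labels. It refines them only when a random audit proves that one label contains two clusters. Mislabeled users that escape the audit are absorbed by the prior.

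> **Algorithm 1** `Audit`
>
> Start with $s=\widehat C=1$ and proceed in stages, discarding all data between stages. In each stage put $R=\min\{T/2,\sqrt{d\widehat CT\Lambda}\}$ and treat each user as follows.
>
> 1. Take a level-$s$ fingerprint and assign a label by the leader rule.
> 2. Then, for each level $s'\le R$, toss a coin with heads probability $\min\{1,R/(Ns')\}$. Take an *audit* fingerprint at each level showing heads, in increasing order.
> 3. Serve the user's later visits by one shared copy of exponential weights with $\eta=R/(dT)$. Under its prior, each of $\widehat C$ labels has an independent uniform default arm. Each user independently, with probability $1/(N+1)$, replaces the default by a private uniform arm.
>
> If the number of labels exceeds $\widehat C$, double $\widehat C$ and end the stage. If two users with one label have conflicting audit fingerprints, double $s$ and end the stage.

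**Groups and blocks.** The other two algorithms need users of comparable frequency. Put a user in *group* $b$ if its $2L$-th visit occurs in $(2^{b-1},2^b]$. After round $2^b$, group $b$ is served by its own copy of the algorithm. All other visits receive an arbitrary arm.

A *block of size $n$* for a set of users is a period that ends as soon as each of them has made at least $n$ visits in it.

**Lemma 3 (Balanced groups).** *With high probability, at most $25LN$ visits receive an arbitrary arm. Moreover, in every block of size $n$ for a subset of a group, finished or not, each member makes at most $200Ln$ visits.*

**Settling arms by halving.** Consider $M$ users from one group. Let $\mathcal M$ consist of the arrays $f_i(a)=\boldsymbol x_a^\top\boldsymbol\vartheta_i$ whose parameters $\boldsymbol\vartheta_i$ take at most $C$ values in the unit ball. Then $\mu\in\mathcal M$. Let $\mathcal M^\circ$ be the subclass whose parameters lie in a fixed $1/T$-net of the ball of size at most $(3T)^d$.

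Given a model $f$ and an accuracy $\varepsilon$, define

$$w_i(a)=\frac{\varepsilon}{\varepsilon+\max_bf_i(b)-f_i(a)},\qquad \|e\|_a^2=\frac1M\sum_iw_i(a)e_i(a)^2 .$$

To *propose from $q_i$* means to draw $b\sim q_i$ and play it with probability $w_i(b)$, in which case the round is *accepted*. Otherwise the first maximizer of $f_i$ is played.

Least squares is accurate on a typical arm, but it can miss the few arms that matter. Algorithm 2 tests on which arms the fit is accurate and refits on the others.

> **Algorithm 2** `Halve`
>
> Start with $f=0$. For epochs $n=1,2,4,\dots$, put $\varepsilon=\varepsilon_n=c_2\sqrt{CE/(Mn)}$, where $E=L(M+Cd+d\sqrt M)$ and $c_2$ is a large constant. Compute $w$ from $f$ and set $\mathcal U=[K]$. All blocks in the epoch have size $n$. While $\mathcal U\neq\varnothing$:
>
> 1. **Fit.** For one block, propose uniformly from $\mathcal U$. Let $\widehat f\in\mathcal M^\circ$ minimize the squared loss on the accepted rounds.
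> 2. **Test.** Let $q_i$ be a design for $\{\sqrt{w_i(a)}\,\boldsymbol x_a\}_{a\in[K]}$, chosen as a function of $f_i$, with matrix $\boldsymbol V_i$. For two blocks, propose from $q_i$. Let $\bar Z_i(a)$ and $\bar Z_i'(a)$ be the averages of $\mathbf 1\{\text{accepted}\}\,\boldsymbol x_a^\top\boldsymbol V_i^+\boldsymbol x_{a_t}y_t$ over user $i$'s first $n$ visits in the respective blocks. Compute
> $$\frac1M\sum_iw_i(a)\big(\bar Z_i(a)-\widehat f_i(a)\big)\big(\bar Z_i'(a)-\widehat f_i(a)\big).\tag{3}$$
> Repeat this step $2\lceil4\Lambda\rceil+1$ times and take the median for each arm.
> 3. **Settle.** Remove from $\mathcal U$ the $\lceil|\mathcal U|/2\rceil$ arms with the smallest medians. For these arms set $\widetilde f_i(a)=\widehat f_i(a)$.
>
> End the epoch by replacing $f$ with a minimizer of $\max_a\|f'-\widetilde f\|_a$ over $f'\in\mathcal M$.

The *gap-free routine* runs a separate `Base` for each user if $Nd\le C(N+d\sqrt N)$. Otherwise it runs `Halve`.

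**Lemma 4 (Gap-free regret).** *On a subset of a group, with high probability, the gap-free routine has regret at most $\Lambda^{\mathcal O(1)}G(t)$ in its first $t$ rounds, for every $t\le T$.*

**Learning from a panel.** A *menu* is a list of at most $C$ distributions over arms. A user who is offered a menu treats each distribution as an option. It also has an option $0$, which is to advance a private `Base` by one round. At its $n$-th visit it chooses an option maximizing

$$\bar y_k+2\sqrt{L/s_k}+\mathbf 1\{k=0\}\,\varepsilon n/s_k .\tag{4}$$

Here $s_k$ and $\bar y_k$ are the option's count and average reward so far. Untried options have infinite index.

**Lemma 5 (Menus).** *Suppose the best distribution on the menu has expected reward $\mu_i^\star-g$, with $g=\infty$ for an empty menu. With high probability, the user's regret in $n\le T$ visits is*

$$\mathcal O\big(\varepsilon n+\sqrt{CnL}+\min\{gn,\ DL/\varepsilon\}\big).$$

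Thus a user pays for the dimension only when the menu serves it badly.

> **Algorithm 3** `Panel`
>
> Put $R=\sqrt{dCT}+(dCST)^{1/3}$, $q=\min\{1,R/S\}$ and $\varepsilon=R/T$. Each member of the group joins the *panel* independently with probability $q$.
>
> 1. During one block of size $L^2s_\Delta$, label the panel by level-$s_\Delta$ fingerprints, playing arbitrarily on its spare visits. Serve the other users by the gap-free routine.
> 2. Continue with blocks of sizes $1,2,4,\dots$. In each block, serve the panel members of each label by one fresh shared `Base`. Serve every other user by a fresh copy of Eq. (4). The menu contains, for each label, the empirical distribution of the arms its `Base` played in the preceding block. In the block of size $1$, these other users play arbitrarily.

**Lemma 6 (Panel regret).** *Suppose the third expression in Eq. (2) is smaller than $G(T)$. With high probability, the regret of `Panel` on a group is at most $\Lambda^{\mathcal O(1)}$ times that expression.*

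## 5 Main Results

### 5.1 Regret Analysis

**Theorem 1 (Regret without prior knowledge).** *`Audit` uses neither $C$ nor $\Delta$. On every $(C,\Delta)$-instance, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\lesssim L^5\big(\sqrt{dCT\Lambda}+N/\Delta^2\big).$$

*The same bound holds for every arrival sequence fixed in advance.*

One may first restrict the arms to $\mathcal B$ together with a $1/T$-net of the arm set. This adds at most $1$ to the regret and ensures $\Lambda\lesssim dL$. The bound then becomes $\widetilde{\mathcal O}(d\sqrt{CT}+N/\Delta_{\mathcal B}^2)$ for every $K$. Up to logarithms, Theorem 1 therefore implies Eq. (1) for every fixed $p$. For $C=1$, where Eq. (1) omits its last term, use $\min\{N,T\}\le N^pT^{1-p}$.

**Theorem 2 (Minimax upper bound).** *There is an algorithm, using $C$ and $\Delta$, such that on every $(C,\Delta)$-instance and for every arrival distribution,*

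$$\mathrm{Reg}(T)\le\Lambda^{\mathcal O(1)}\,\Psi\qquad\text{with probability at least }1-\delta .$$

For the lower bounds, let $\ell=\lceil c_1\log(2NdT)\rceil$, where $c_1$ is a large absolute constant.

**Theorem 3 (Minimax lower bound).** *Let $d\ge\ell^2$. Suppose either that $\ell<C\le N$ and $0<\Delta\le\ell^{-3}$, or that $2\le C\le N$ and $\Delta=0$. There is a set of $\mathcal O(dNC^3)$ arms, with a basis $\mathcal B$, such that every algorithm has*

$$\mathbb E\,\mathrm{Reg}(T)\ge\ell^{-\mathcal O(1)}\,\Psi$$

*on some $(C,\Delta)$-instance with uniform arrivals.*

For an illustration, take $d=N$, $\Delta=N^{-1/2}$ and polylogarithmic $C>\ell$. Eq. (1) is vacuous at least until $T=N^4$. Up to logarithms, the minimax regret is as follows.

| Horizon $T$ | up to $N^{3/2}$ | $N^{3/2}$ to $N^2$ | $N^2$ to $N^{9/4}$ | $N^{9/4}$ to $N^3$ | beyond $N^3$ |
|---|---|---|---|---|---|
| Regret | $T$ | $N^{3/4}\sqrt T$ | $N^{7/4}$ | $NT^{1/3}$ | $\sqrt{NT}$ |

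Eq. (2) also gives

$$\Psi\ \ge\ \sqrt{dCT}\cdot\min\Big\{\sqrt{T/(dC)},\ \sqrt{N/C},\ N^{1/4},\ \big(S^2/(dCT)\big)^{1/6}\Big\}.$$

Hence, in the setting of Theorem 3 with $T\gg dC$ and $N\gg C$, the known-partition rate $\sqrt{dCT}$ cannot be reached before $T\approx N^2/(dC\Delta^4)$. `Audit` reaches it at this horizon. At shorter horizons, knowledge of $\Delta$ matters.

**Theorem 4 (Limit on adaptation).** *Let $d\ge\ell^2$ and $T\ge N\ge2$, with uniform arrivals. There is a set of $\mathcal O(dN)$ arms with the following property. If an algorithm has expected regret at most $R_0$ on all one-cluster instances, then on some $(2,0)$-instance*

$$\mathbb E\,\mathrm{Reg}(T)\ge\ell^{-\mathcal O(1)}\min\big\{T,\ \sqrt{NdT},\ (Nd^2T^2/R_0)^{1/3}\big\}.$$

Take $C=2$, $d=N$ and $T=N^3$. Attaining $\Psi$ at $\Delta=2$ forces $R_0=\widetilde{\mathcal O}(N^2)$. Theorem 4 then gives regret $\widetilde\Omega(N^{7/3})$ at $\Delta=0$, where $\Psi$ is only of order $N^{9/4}$.

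### 5.2 Computational Analysis

`Audit` runs in polynomial time. Given the default arms, its weights factorize over users, and each user has one label during a stage. Thus $q_t$ can be computed in $\mathcal O(NK)$ operations. The estimates cost $\mathcal O(Kd^2+d^3)$ per round, and comparing fingerprints costs $\mathcal O(N)$ per round on average. A design with $2d$ in place of $d$ can be computed once in polynomial time and changes only constants.

`Halve` optimizes over assignments of users to clusters. We do not claim a polynomial-time implementation of it, or of `Panel`, which calls it.

## 6 Conclusion

The minimax regret is the best of three costs: ignoring the separation, labeling every user, and labeling a random panel. The second cost is achievable efficiently and without prior knowledge.

Our characterization hides powers of $\log K$, so it does not settle the case of exponentially many arms. We have also not proved tightness for small arm sets, or for $C\le\ell$ with $\Delta>0$. Whether Eq. (2) can be attained in polynomial time is left open.

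## A Missing Proofs

We use two standard martingale inequalities. Each fails with probability at most $2e^{-L}$.

- **Chernoff.** For adapted indicators $I_\tau$ with conditional means $p_\tau$, all partial sums satisfy $\frac12\sum p_\tau-L\le\sum I_\tau\le2\sum p_\tau+L$.
- **Azuma.** For fixed $s$, the first $s$ terms selected predictably from a conditionally $1$-sub-Gaussian sequence have a sum of absolute value at most $\sqrt{2sL}$.

"With high probability" means outside an event of probability $(NTL)^{\mathcal O(1)}e^{-L}$. Only polynomially many subroutines are started, so a large $c_0$ makes the total failure probability at most $\delta$.

Future arrivals are independent of the present, so conditioning on the whole arrival sequence preserves Assumption 1. We condition in this way throughout the upper-bound proofs, except in Lemma 3.

### A.1 Proof of Lemma 1

Write $\mu=\mu_{u_t}$ and condition on the past. The forced exploration gives $v_t(a)\le1/\eta$. By Cauchy–Schwarz, $\lambda=\pm\eta\,\boldsymbol x_a^\top\boldsymbol V_t^+\boldsymbol x_{a_t}$ lies in $[-1,1]$. Since $e^x\le1+x+x^2$ for $x\le3/2$,

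$$\mathbb E[e^{\lambda y_t}\mid a_t]\le e^{\lambda\mu(a_t)+\lambda^2/2}\le1+\lambda\mu(a_t)+3\lambda^2 .$$

Averaging over $a_t$ yields

$$\mathbb E\,e^{\pm\eta Z_t(a)}\le\exp\big(\pm\eta\mu(a)+3\eta^2v_t(a)\big).\tag{5}$$

Let $W_t(\rho)$ be the weights and $W_t$ their sum. Apply Ville's inequality to the negative sign in Eq. (5), with failure probability $\nu(\rho)e^{-L}$ for policy $\rho$. For all $t$ and $\rho$,

$$\log W_t(\rho)\ge\eta\sum_{\tau\le t}\mu_{u_\tau}(\rho(\xi_\tau))-L-2\log(1/\nu(\rho)).$$

Next, $\sum_aq_t(a)v_t(a)\le2\sum_ap_t(a)v_t(a)\le2d$ and $\langle q_t-p_t,\mu\rangle\le2\eta d$. Since $\eta^2v_t\le1/2$, the positive sign in Eq. (5) gives

$$\mathbb E\frac{W_t}{W_{t-1}}\le\sum_aq_t(a)e^{\eta\mu(a)+6\eta^2v_t(a)}\le\exp\big(\eta\langle p_t,\mu\rangle+\mathcal O(\eta^2d)\big).$$

Ville's inequality now gives $\log W_t\le\eta\sum_\tau\langle p_\tau,\mu_{u_\tau}\rangle+\mathcal O(\eta^2dt)+L$. Together with Hoeffding's lemma, it also gives

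$$\eta\sum_{\tau\le t}\big(\langle p_\tau,\mu_{u_\tau}\rangle-\mu_{u_\tau}(a_\tau)\big)\le\eta^2t/2+L .$$

Combine these bounds with $W_t(\rho)\le W_t$. ∎

### A.2 Proof of Lemma 2

By Azuma, every average recorded for list $h$ is within $\sqrt{2L2^h/s}$ of its mean. This proves the first claim. It also shows that two users conflict whenever list $h$ contains an arm on which their squared mean difference exceeds $t_h=32L2^h/s$.

Fix two clusters and let $s=s_\Delta$. Suppose that, for every $h$, fewer than a fraction $2^{-h}$ of the basis arms have squared difference above $t_h$. All squared differences are at most $4<t_{\log_2s}$. Their average is therefore at most

$$t_0+\sum_{h<\log_2s}2^{-h}t_{h+1}=\frac{32L}s(1+2\log_2s)<\frac{64L^2}s\le\Delta^2,$$

a contradiction. So for some $h$ the fraction is at least $2^{-h}$. List $h$ contains such an arm with probability at least $1-e^{-L}$. ∎

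### A.3 Proof of Theorem 1

We may assume $S\le T$ and $\sqrt{2dCT\Lambda}\le T/2$, since otherwise $\mathrm{Reg}(T)\le2T$ suffices. By Lemma 2, $\widehat C$ doubles only while $\widehat C<C$, and $s$ doubles only while $s<s_\Delta$. Thus $\widehat C\le2C$ and $s\le s_\Delta$ throughout, and there are $\mathcal O(L)$ stages. Fix a stage.

**Cost of fingerprints.** Labeling takes at most $L^2Ns_\Delta$ rounds. At level $s'\le R$, at most $2R/s'+L$ users are audited, by Chernoff. All audits together take $\mathcal O(L^4R)$ rounds.

**A good policy with few private arms.** Suppose first that $s_\Delta\le R$, and let $q=\min\{1,R/(Ns_\Delta)\}$. For a fixed round $t$, let $U$ be the set of users who visit at least $3L^2s_\Delta$ times between the start of the stage and round $t$. Given the arrivals, $U$ is determined when the stage starts.

Order the users of $U$ by the times at which they are labeled. Call one *exceptional* if no earlier user of $U$ with the same label and the same cluster tossed heads at level $s_\Delta$. This status is determined before the user's own toss.

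Suppose the stage is still running after round $t$. Every user of $U$ who tossed heads at level $s_\Delta$ has then completed that audit. By Lemma 2, any two of them with one label are in one cluster. Hence at most $\widehat C$ exceptional users tossed heads. By Chernoff, the number $k$ of exceptional users satisfies

$$k\le2(\widehat C+L)/q .$$

A union bound over $t$ lets us take $t$ to be the penultimate round of the stage.

Give each exceptional user an optimal private arm. For each label, choose as default an optimal arm of its members in $U$ who were audited at level $s_\Delta$, if there are any. This policy is optimal for every user of $U$, and

$$Rk/\widehat C\lesssim L(R+Ns_\Delta).\tag{6}$$

If instead $s_\Delta>R$, give every user an optimal private arm. Then $k=N$, and Eq. (6) still holds.

**Cost of the other rounds.** The chosen policy is suboptimal in at most $3L^2Ns_\Delta+1$ rounds. It satisfies $\log(1/\nu(\rho))\lesssim(\widehat C+k)\Lambda$. By Lemma 1, the regret against it is

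$$\mathcal O\big(R+(\widehat C+k)\Lambda dT/R\big)=\mathcal O\big(R+Rk/\widehat C\big).$$

Since $Ns_\Delta\lesssim L^2S$, the stage costs $\mathcal O(L^4(R+S))$. Summing over stages proves the theorem. ∎

### A.4 Proof of Lemma 3

Let $\pi_i$ be the arrival probability of user $i$. By Chernoff, its number of visits in every interval $I$ satisfies

$$\pi_i|I|/2-L\le n_i(I)\le2\pi_i|I|+L .$$

A member of group $b$ has at least $2L$ visits by round $2^b$ and fewer than $2L$ by round $2^{b-1}$. Hence $L/2\le\pi_i2^b\le12L$, and it has at most $25L$ visits by round $2^b$. A user in no group has fewer than $2L$ visits.

Within a group, arrival probabilities differ by a factor of at most $24$. Thus $n_i(I)\le96(n_j(I)+L)+L$ for any two members. In a block of size $n$, some member has at most $n$ visits, which proves the second claim. ∎

### A.5 Proof of Lemma 4

The regret is always at most $2t$. Separate copies of `Base` have total regret at most $\sqrt{DNt}$. When `Halve` is selected, we have $C<\sqrt N$ and hence $E\le2L(N+d\sqrt N)$. It therefore suffices to bound the regret of `Halve` by $\Lambda^{\mathcal O(1)}\sqrt{CEt}$.

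**Fit.** Fix $f'\in\mathcal M^\circ$. Let $e_t=(f'-\mu)_{u_t}(a_t)$ on accepted rounds and $e_t=0$ on the others. The excess squared loss of $f'$ is $X_t=e_t^2-2e_t\zeta_t$. Since $|e_t|\le2$, conditionally on the past,

$$\mathbb E\,e^{-X_t/4}\le\mathbb E\,e^{-e_t^2/8}\le\exp(-\mathbb E\,e_t^2/16).$$

Every user visits at least $n$ times in the block, and $\log|\mathcal M^\circ|\le L(M+Cd)$. By Markov's inequality and a union bound, every $f'\in\mathcal M^\circ$ satisfies

$$\frac{Mn}{|\mathcal U|}\sum_{a\in\mathcal U}\|f'-\mu\|_a^2\le4\sum_tX_t+\mathcal O\big(L(M+Cd)\big).$$

For a model within $1/T$ of $\mu$, we have $\mathbb Ee^{X_t}\le e^{3/T^2}$, so $\sum_tX_t\le3+L$ with high probability. The minimizer $\widehat f$ has no larger loss. Writing $\mathrm{err}(a)=\|\widehat f-\mu\|_a^2$, we obtain

$$\overline{\mathrm{err}}:=\frac1{|\mathcal U|}\sum_{a\in\mathcal U}\mathrm{err}(a)\lesssim\frac{L(M+Cd)}{Mn}.$$

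**Test.** Fix $a$. Each term averaged in $\bar Z_i(a)$ has conditional mean $\mu_i(a)$. Its conditional second moment is at most $2\boldsymbol x_a^\top\boldsymbol V_i^+\boldsymbol x_a\le2d/w_i(a)$. Put $\sigma^2=2d/n$ and

$$e_i=\sqrt{w_i(a)}\,(\mu_i(a)-\widehat f_i(a)),\qquad z_i=\sqrt{w_i(a)}\,(\bar Z_i(a)-\mu_i(a)).$$

Define $z_i'$ in the same way from the second block. The statistic in Eq. (3) differs from $\mathrm{err}(a)$ by

$$\frac1M\sum_ie_iz_i+\frac1M\sum_i(e_i+z_i)z_i' .$$

By orthogonality of martingale differences, this difference has second moment at most $(2\sigma^2\mathrm{err}(a)+\sigma^4)/M$. Chebyshev's inequality bounds its absolute value, with conditional probability at least $3/4$, by

$$2\sqrt{2\sigma^2\mathrm{err}(a)/M}+2\sigma^2/\sqrt M\ \le\ \mathrm{err}(a)/2+6\sigma^2/\sqrt M .$$

The median violates this bound with probability at most $e^{-\Lambda}=e^{-L}/K$.

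**Settle.** At least $\lceil|\mathcal U|/2\rceil$ arms have $\mathrm{err}(a)\le2\overline{\mathrm{err}}$. Their medians are at most $3\overline{\mathrm{err}}+6\sigma^2/\sqrt M$. Every settled arm therefore has

$$\mathrm{err}(a)\le6\overline{\mathrm{err}}+24\sigma^2/\sqrt M\lesssim E/(Mn).$$

Let $f'$ be the model chosen at the end of the epoch. Since $\mu\in\mathcal M$, the triangle inequality gives, for large $c_2$,

$$C\max_a\|f'-\mu\|_a^2\le4C\max_a\|\widetilde f-\mu\|_a^2\le(\varepsilon/16)^2.\tag{7}$$

**Induction over epochs.** Let $\Pi$ consist of the randomized policies $\rho=(\rho_i)$ that use at most $C$ distinct distributions. It contains the greedy policy of each model in $\mathcal M$ and every sampling rule of `Halve`. Let $r_f(\rho)$ be the per-round regret of $\rho$ under model $f$, averaged uniformly over the $M$ users. We claim that at the start of each epoch, every $\rho\in\Pi$ satisfies

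$$r_f(\rho)\le2r_\mu(\rho)+\varepsilon,\qquad r_\mu(\rho)\le2r_f(\rho)+\varepsilon .\tag{8}$$

This holds initially because $\varepsilon_1\ge2$.

For $\rho\in\Pi$, we have $\sum_a\max_i\rho_i(a)\le C$. Also $\frac1M\sum_{i,a}\rho_i(a)/w_i(a)=1+r_f(\rho)/\varepsilon$. Cauchy–Schwarz, Eq. (7) and Eq. (8) give

$$\frac1M\sum_{i,a}\rho_i(a)|f_i'(a)-\mu_i(a)|\le\frac\varepsilon{16}\sqrt{1+r_f(\rho)/\varepsilon}\le\frac{\varepsilon+r_\mu(\rho)}8 .$$

Apply this bound to $\rho$ and to the greedy policy of $\mu$. It yields $r_\mu(\rho)\le\frac87r_{f'}(\rho)+\frac27\varepsilon$. In particular, the greedy policy of $f'$ has true regret at most $\frac27\varepsilon$. Applying the bound to that policy and to $\rho$ yields $r_{f'}(\rho)\le\frac98r_\mu(\rho)+\frac27\varepsilon$. The next accuracy is $\varepsilon/\sqrt2$, so Eq. (8) persists.

**Regret.** By the definition of $w$, each sampling rule has $r_f\le\varepsilon_n$, and thus $r_\mu\le3\varepsilon_n$. By Lemma 3, the conditional expected regrets in one block sum to $\mathcal O(LnM\varepsilon_n)=\mathcal O(L\sqrt{CEMn})$.

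An epoch has $\mathcal O(\Lambda^2)$ blocks. An epoch $n\ge2$ starts within $t$ rounds only if $Mn\le2t$. Summing over epochs and applying Azuma proves the claim for $t\ge M$. For $t<M$, use $2t\le2\sqrt{Et}$. ∎

### A.6 Proof of Lemma 5

When a menu option is chosen, let $m_t$ be its expected reward. When option $0$ is chosen, let $m_t=\mu_i(a_t)$. Then $y_t-m_t$ is conditionally $\sqrt2$-sub-Gaussian. Hence each $\bar y_k$ is always within $2\sqrt{L/s_k}$ of the corresponding average of $m_t$.

The best menu option thus has index at least $\mu_i^\star-g$. At visit $j$, option $0$ has index at least

$$\mu_i^\star-\sqrt{D/s_0}+\varepsilon j/s_0\ \ge\ \mu_i^\star-D/(4\varepsilon j).$$

Suppose option $k$ is last chosen at visit $j_k$, after $s_k$ earlier uses. Its index is maximal at that visit. So the sum of $\mu_i^\star-m_t$ over those earlier uses is at most

$$s_k\min\{g,\ D/(4\varepsilon j_k)\}+4\sqrt{Ls_k}+\mathbf 1\{k=0\}\,\varepsilon n .$$

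All those uses precede visit $j_k$, so $\sum_ks_k/j_k\le\sum_{j\le n}1/j\le L$. The last uses cost at most $2\min\{n,C+1\}$ in total. Sum over $k$ using Cauchy–Schwarz. By Azuma, replacing $m_t$ with $\mu_i(a_t)$ costs a further $\mathcal O(\sqrt{nL})$. ∎

### A.7 Proofs of Lemma 6 and Theorem 2

*Proof of Lemma 6.* The hypothesis implies $S<T$. It also implies $R\ge S/N$, since otherwise $R^3\ge dCST>dNRT$ and hence $R>G(T)$. The definition of $R$ gives

$$dCT/q=\max\{dCT,\ dCST/R\}\le R^2 .\tag{9}$$

*Step 1.* The panel has at most $2qN+L$ members. By Lemma 3, each user makes $\mathcal O(L^5/\Delta^2)$ visits in this step. The panel therefore costs $\mathcal O(L^6(qS+S/N))=\mathcal O(L^6R)$, and its labels are correct by Lemma 2.

The other users make $\mathcal O(L^5S)$ visits. Since $G(\lambda t)\le\lambda G(t)$ for $\lambda\ge1$, Lemma 4 bounds their regret by $\Lambda^{\mathcal O(1)}G(S)$.

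*Step 2.* The block of size $1$ costs $\mathcal O(LN)$, and $G(S)\ge N/4$. Consider a block of size $n\ge2$ in a group of $M$ users. The preceding block has finished, so $Mn\le2T$.

The panel's regret in this block is at most $\sqrt{DCT}$. Over the other users, the first two terms of Lemma 5 sum to $\mathcal O(R+\sqrt{CNTL})$. To bound the last term, let $M_c$ be the size of cluster $c$ within the group.

If $M_c\ge4L/q$, the cluster has at least $qM_c/4$ panel members, by Chernoff. Their `Base` played at least $qM_cn/8$ rounds in the preceding block. The menu therefore has $g\le\sqrt{8D/(qM_cn)}$ for this cluster. These clusters contribute at most

$$\sum_c200LnM_c\sqrt{8D/(qM_cn)}\lesssim L\sqrt{DCT/q}.$$

The remaining clusters contain at most $4CL/q$ users. They contribute $\mathcal O(L^2DCT/(qR))$. By Eq. (9), both contributions are at most $\Lambda^{\mathcal O(1)}R$. There are at most $L$ blocks, which completes the proof. ∎

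*Proof of Theorem 2.* If $\Psi=G(T)$, run the gap-free routine on each group. Otherwise, run `Audit` if the second expression in Eq. (2) is the minimum, and run `Panel` on each group if the third is.

There are at most $L$ groups. The arbitrary plays of Lemma 3 cost $\mathcal O(L\min\{N,T\})$, and $\Psi\ge\min\{N,T\}/4$. Apply Lemma 4, Theorem 1 or Lemma 6, respectively. ∎

### A.8 Proof of Theorem 3

Write $a\succeq b$ for $a\ge\ell^{-\mathcal O(1)}b$. We use Chernoff and Azuma with $\ell$ in place of $L$. Under uniform arrivals, with probability at least $1-Ne^{-\ell}$, no user visits more than $n=2t/N+\ell$ times in $t$ rounds. We condition on such an arrival sequence. Define

$$A(t)=\min\{t,\sqrt{Ndt},\sqrt{NCt}\},\qquad H(t)=\min\Big\{t,\sqrt{Ndt},\sqrt{Cd\sqrt N\,t}\Big\}.$$

Then $G\le A+H$.

**Arms.** Let $d'=\lfloor d/3\rfloor$. Choose a $d'$-dimensional *signal space*. In its orthogonal complement, choose orthonormal vectors $\boldsymbol e_*,\boldsymbol e_0,\dots,\boldsymbol e_\ell,\boldsymbol e'_1,\dots,\boldsymbol e'_{d'}$. There are two kinds of arms.

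- *Signal arms* are unit vectors $\pm\boldsymbol v_a$ in the signal space, specified below. Their rewards take values in $\{-1,1\}$.
- *Tag arms* are $\frac12(\boldsymbol e_*+\boldsymbol e_j+\boldsymbol e_b')$ for $b\in[d']$, where $j=b\bmod(\ell+1)$. Such an arm *reads tag $j$*. Its noise is standard Gaussian.

The tag arms are linearly independent. Extend them by signal arms to a basis $\mathcal B$. Each tag is read by at least a fraction $1/(8\ell)$ of $\mathcal B$.

**Parameters.** Put $\gamma=3\sqrt\ell\,\Delta$. Every parameter has the form

$$\pm g\,\boldsymbol v_a-\tfrac12\boldsymbol e_*+2\sum_{j=0}^\ell\phi_j\boldsymbol e_j,\qquad g\le\tfrac12,\quad\phi_0\in\gamma\{0,\dots,\ell\},\quad\phi_1,\dots,\phi_\ell\in\{0,\gamma\}.$$

Its norm is at most $1$ because $\Delta\le\ell^{-3}$. An arm reading tag $j$ has mean $\phi_j-1/4$, so each tag pull costs at least $g+1/8$. Parameters with different tags are at root-mean-square distance at least $\gamma/\sqrt{8\ell}\ge\Delta$ on $\mathcal B$.

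Let $\bar s=\lfloor1/(\ell^3\gamma^2)\rfloor$, so that $\bar s\ge4\ell$ and $N\bar s\succeq S$. When $\Delta=0$, set $\bar s=\infty$. In that case the tags carry no information, and all their likelihood factors below equal $1$.

**Lemma 7 (Assigning users).** *For a suitable arm set, every algorithm has expected regret $\succeq\min\{A(T),S\}$ on some $(C,\Delta)$-instance.*

*Proof.* Take $t=T$, $k=\min\{C,d'\}\ge2$, orthonormal $\boldsymbol v_1,\dots,\boldsymbol v_k$, and $g=\min\{\frac12,\frac14\sqrt{k/n}\}$. Give each user an independent uniform type $c\in[k]$. Its signal is $g\boldsymbol v_c$, its tag $\phi_0$ is $0$, and $(\phi_1,\dots,\phi_\ell)$ is $\gamma$ times the binary expansion of $c$.

Fix a user with $n_i$ visits, and fix the types of the other users. Let $P_c$ be the law when this user has type $c$. Let $P_0$ be the law when its signal and tags vanish. Stop just before its $(\bar s+1)$-th tag pull. By the chain rule,

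$$\frac1k\sum_c\mathrm{KL}(P_0\|P_c)\le\frac{g^2n}k+\frac1{2\ell^3}\le\frac18 .$$

Let $\mathcal E_c$ be the event that the user pulls $\boldsymbol v_c$ more than $n_i/2$ times before the stop. These events are disjoint. Pinsker's inequality gives $\frac1k\sum_cP_c(\mathcal E_c)\le\frac1k+\frac14\le\frac34$.

Outside $\mathcal E_c$, the user's regret is at least $\min\{\bar s/8,\ gn_i/2\}$. Since $n_i\le n$, the total expected regret is at least a constant times $(T/n)\min\{\bar s,gn\}$. This is $\succeq\min\{A(T),S\}$ when $T\ge N$, and it is $\succeq T$ when $T<N$. ∎

**Hidden arms.** From now on $N\le t\le T$. Let $K_0=10^5dNC^3$ and $\kappa=\sqrt{\ell/d}\le1/2$. Choose unit vectors $\boldsymbol v_1,\dots,\boldsymbol v_{K_0}$ whose pairwise inner products have absolute value at most $\kappa$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and the choice of $c_1$.

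Let $C_0=\lfloor C/(\ell+1)\rfloor$ if $\Delta>0$, and $C_0=\lfloor C/2\rfloor$ if $\Delta=0$. Draw $J_1,\dots,J_{C_0}$ independently and uniformly from $[K_0]$.

Each user independently draws a type $(c,k)$. The *family* $c$ is uniform on $[C_0]$, and $k\sim\mathrm{Bin}(\ell,1/2)$ is independent of $c$. The user's signal is $(-1)^kg\boldsymbol v_{J_c}$. Its tag $\phi_0$ is $k\gamma$, and its other tags encode $c$ as in Lemma 7. Every outcome is a $(C,\Delta)$-instance.

We compare three laws, each averaged over the types.

- $P$ is the true law.
- $Q$ is obtained from $P$ by giving the arms $\pm\boldsymbol v_{J_c}$ mean zero for users of family $c$, for every $c$. Under $Q$, all signal means have absolute value at most $g\kappa$.
- $Q_c$ is obtained from $Q$ by giving all signal arms mean zero for users of family $c$. It does not depend on $J_c$.

A user is *exposed* just before its $(\bar s+1)$-th tag pull. At that moment its type is appended to the transcript, although the learner does not use it. Put $\beta=16g^2\kappa^2\ell n$.

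**Lemma 8 (Change of measure).** *Fix $J$, the arrivals and the learner's coins. Suppose the learner, possibly halted early, always makes at most $b$ signal pulls and exposes at most $m$ users. There is an absolute constant $c_3\in(0,1)$ such that, if*

$$\frac{\beta^2b}{nC_0^2}+\beta\Big(\frac m{C_0}+\ell\Big)\le c_3,\tag{10}$$

*then for every family $c$, every transcript event $\mathcal E$ and every $\lambda\ge1$,*

$$Q(\mathcal E)\le2\lambda\,Q_c(\mathcal E)+1/\lambda+e^{-\ell/2}.$$

*Proof.* Regard each reward and each exposure as one step. A step concerns one user, who is determined by the past. Because types are independent, the likelihood ratio factorizes at all times as

$$dQ_c/dQ=\prod_i\Phi_i .$$

Here $\Phi_i$ is the ratio of user $i$'s likelihoods, each averaged over its type. A step changes only one factor. The ratio of the new factor to the old one is a ratio of mutually absolutely continuous conditional densities, so it has conditional mean $1$ under $Q$. Thus each $\Phi_i$ is a $Q$-martingale. Since only one factor moves at a time,

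$$X=\prod_i(2-\Phi_i)$$

is also a $Q$-martingale, and it starts at $1$. We show that $\sum_i(\Phi_i-1)^2\le1/2$ with high probability.

*Evidence from signal arms.* Let $n_i$ be user $i$'s current number of signal pulls, and put $\beta_i=\beta n_i/n$. For a family $c'$, let $m_\tau$ be the mean under $Q$ of the arm in pull $\tau$ for a user of family $c'$ with even $k$. Relative to zero means, the likelihoods of even and odd $k$ are

$$\Gamma^\pm_{c'}=\prod_\tau(1\pm m_\tau y_\tau)=e^{\pm\omega_{ic'}}\prod_\tau(1-m_\tau^2)^{1/2},\qquad\omega_{ic'}=\sum_\tau y_\tau\operatorname{artanh}m_\tau .$$

The increments of $\omega_{ic'}$ have absolute value at most $2g\kappa$. Their conditional means have absolute value at most $2g^2\kappa^2$. By Azuma, with high probability,

$$|\omega_{ic'}|\le\sqrt{\beta_i}\quad\text{for all }i,\ c'\text{ and all times}.\tag{11}$$

Up to and including the first violation of Eq. (11), we have $|\omega_{ic'}|\le2\sqrt{\beta_i}$. Consequently,

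$$|\Gamma_{c'}^\pm-1|\lesssim\sqrt{\beta_i},\qquad|\Gamma_{c'}^++\Gamma_{c'}^--2|\lesssim\beta_i .\tag{12}$$

Each $\Phi_i$ is a convex combination of $1$, $1/\Gamma_c^+$ and $1/\Gamma_c^-$. For small $c_3$, the martingale $X$ stopped at this first violation is therefore nonnegative. Its final value exceeds $\lambda$ with probability at most $1/\lambda$.

*Evidence from tags.* Suppose an unexposed user has read tag $j$ exactly $s_j$ times. Let $Y_j$ be the sum of $y_\tau+1/4$ over those pulls. By Azuma, with high probability, at all times,

$$\ell\gamma|Y_j|\le\bar s\ell^2\gamma^2+\sqrt{2\bar s\ell^3\gamma^2}\le2 .$$

The likelihood of tag value $\phi$, relative to $0$, is $F_j(\phi)=\exp(\phi Y_j-s_j\phi^2/2)$. Hence the product $\Theta_{c'}=\prod_{j\ge1}F_j(\phi_j)$, evaluated at the tags of family $c'$, lies in $[e^{-3},e^3]$. Also, the exponent of $F_0(\phi)$ has modulus at most $5$ for all complex $\phi$ with $|\phi|\le2\ell\gamma$.

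Let $F^+$ and $F^-$ be the prior means of $F_0(k\gamma)$ given even and odd $k$. Both lie in $[e^{-5},e^5]$, and

$$F^+-F^-=2^{1-\ell}\sum_{k=0}^\ell(-1)^k\binom\ell kF_0(k\gamma).$$

The sum is an $\ell$-th finite difference, so its absolute value is at most $\gamma^\ell\max_{[0,\ell\gamma]}|F_0^{(\ell)}|$. Cauchy's estimate on circles of radius $\ell\gamma$ bounds this by $e^5\ell!/\ell^\ell\le e^5$. Thus $|F^+-F^-|\lesssim2^{-\ell}\le1/N$.

*Unexposed users.* For such a user,

$$\Phi_i-1=\frac{\Theta_c\big[F^+(2-\Gamma_c^+-\Gamma_c^-)+(F^--F^+)(1-\Gamma_c^-)\big]}{\sum_{c'}\Theta_{c'}(F^+\Gamma_{c'}^++F^-\Gamma_{c'}^-)} .$$

Each term of the denominator lies between two positive absolute constants. By Eq. (12),

$$|\Phi_i-1|\lesssim\beta_i/C_0+\sqrt\beta/N .$$

For the same reason, the user's posterior probability of family $c$ is $\mathcal O(1/C_0)$.

*Exposed users.* By this posterior bound and Chernoff, with high probability only $\mathcal O(m/C_0+\ell)$ exposed users belong to family $c$. They have $|\Phi_i-1|\lesssim\sqrt\beta$. All other exposed users have $\Phi_i=1$.

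*Conclusion.* The concentration events above fail with total probability at most $e^{-\ell/2}$. Suppose they hold. Since $\sum_i\beta_i^2\le\beta^2b/n$, Eq. (10) gives $\sum_i(\Phi_i-1)^2\le1/2$ for small $c_3$. Then

$$X\prod_i\Phi_i=\prod_i\big(1-(\Phi_i-1)^2\big)\ge\tfrac12 .$$

If also $X\le\lambda$, we get $dQ_c/dQ\ge1/(2\lambda)$. The claim follows. ∎

**Lemma 9 (Finding hidden arms).** *Let $N\le t\le T$ and $R'\in(0,\infty]$. Suppose that $R'$ tag pulls can expose at most $m$ users when no user visits more than $n$ times. Then every algorithm has expected regret*

$$\succeq\min\big\{R',\ H(t),\ \sqrt{dCNt/m}\big\}$$

*on some $(C,\Delta)$-instance. The last term is omitted when $m=0$.*

*Proof.* Halt the learner after $t$ rounds, or just before it exceeds $R'$ tag pulls. Take $b=t$, so that $b/n\le N$. Choose the largest $g\le1/2$ for which

$$\beta\le\frac{c_3}3\min\Big\{\frac{C_0}{\sqrt N},\ \frac{C_0}m,\ \frac1\ell\Big\}.$$

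Then Eq. (10) holds. Since $n\le2\ell t/N$ and $C_0\succeq C$,

$$gt\succeq\min\big\{H(t),\ \sqrt{dCNt/m}\big\}.$$

Also, $\beta\le1$ gives $g^2t\le Nd$.

Put $h=\lfloor\min\{1/(50C_0g^2),\ t/(2C_0)\}\rfloor$. Let $\mathcal E_c$ be the event that the arms $\pm\boldsymbol v_{J_c}$ are selected more than $h$ times in total. On any transcript, at most $t/(h+1)\le50C_0Nd$ indices are selected this often. The law $Q_c$ does not depend on $J_c$. Averaging over $J$ therefore gives $Q_c(\mathcal E_c)\le50C_0Nd/K_0$.

Apply Lemma 8 with $\lambda=20C_0$, average over $J$ and the coins, and sum over $c$:

$$Q\Big(\bigcup_c\mathcal E_c\Big)\le\frac{2000\,C_0^3Nd}{K_0}+\frac1{20}+C_0e^{-\ell/2}\le\frac1{10}.$$

To pass from $Q$ to $P$, condition on $J$ and the types. Stop at the first selection that triggers some $\mathcal E_c$, before its reward is seen. Until then, the two laws differ in at most $C_0h$ rewards. Each contributes at most $-\frac12\log(1-g^2)\le g^2$ to $\mathrm{KL}(Q\|P)$. The divergence is thus at most $1/50$, and Pinsker's inequality gives $P(\bigcup_c\mathcal E_c)\le1/5$.

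Outside this union there are two cases. The original learner may exceed $R'$ tag pulls, at a cost of at least $R'/8$. Otherwise it spends at least $t/2$ rounds away from all the arms $\pm\boldsymbol v_{J_c}$, and each such round costs at least $g/2$. ∎

*Proof of Theorem 3.* If $T<N$, Lemma 7 gives regret $\succeq T\ge\Psi$. Assume $T\ge N$, and put $R=\sqrt{dCT}+(dCST)^{1/3}$. We apply Lemma 9 twice.

First, take $t=\min\{T,\lfloor N\bar s/4\rfloor\}$ and $R'=\infty$. Then $n\le\bar s$, so $m=0$. The regret is $\succeq H(\min\{S,T\})$.

Second, if $\Delta>0$, take $t=T$, $R'=R$ and $m=\min\{N,R/\bar s\}$. Then

$$dCNT/m\succeq dCT\max\{1,S/R\}\ge R^2/8 .$$

The regret is $\succeq\min\{H(T),R\}$. When $\Delta=0$, the first application already gives this bound.

Together with Lemma 7, one of our two arm sets forces regret $\succeq B$, where

$$B=\max\big\{\min\{A(T),S\},\ \ H(\min\{S,T\}),\ \ \min\{H(T),R\}\big\}.$$

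It remains to show that $\Psi\le4B$.

- Suppose $A(T)>S$. Then $B\ge S$. Since $C\le N$, also $B\ge\min\{T,\sqrt{dCT}\}$. Hence $2B\ge\min\{T,\sqrt{dCT}+S\}\ge\Psi$.
- Suppose $A(T)\le S$ and $B\ge H(T)$. Then $2B\ge A(T)+H(T)\ge G(T)\ge\Psi$.
- Suppose $A(T)\le S$ and $B<H(T)$. Then $S<T$, $B\ge H(S)$ and $B\ge R$. Moreover, $A(T)\le B<H(T)$ forces $A(T)=\sqrt{NCT}$. The third expression in Eq. (2) is at most $A(S)+H(S)+\sqrt{NCT}+R\le4B$. ∎

### A.9 Proof of Theorem 4

Use the hidden-arm construction with $C=2$, $\Delta=0$ and $t=T$, so that $C_0=1$. Delete the tag arms and their coordinates. Add one *safe* arm on a coordinate orthogonal to the signal space, with mean $3g/4$ for every user and standard Gaussian noise. Its rewards cancel from all likelihood ratios, so Lemma 8 applies with $m=0$.

The law $Q_1$ is now a one-cluster instance in which each signal pull costs $3g/4$. Put $b=1000R_0/g$, and halt the learner just before it exceeds $b$ signal pulls. Let $\mathcal E'$ be the event that it is halted. Markov's inequality gives $Q_1(\mathcal E')\le1/750$, where the probability includes the arrivals.

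Since $\beta=16g^2\ell^2n/d$, Eq. (10) holds for some $g\le1/2$ with

$$g\succeq\min\big\{1,\ \sqrt{d/n},\ (d^2/(nR_0))^{1/3}\big\}.$$

Define $\mathcal E_1$ as in Lemma 9. Apply Lemma 8 to $\mathcal E'\cup\mathcal E_1$ with $\lambda=20$. Averaging over $J$, the coins and the arrivals gives

$$Q(\mathcal E'\cup\mathcal E_1)\le40\Big(\frac1{750}+\frac{50Nd}{K_0}\Big)+\frac1{20}+e^{-\ell/2}+Ne^{-\ell}\le\frac15 .$$

The Pinsker argument of Lemma 9 then gives $P(\mathcal E'\cup\mathcal E_1)\le3/10$. Outside this event, at least $T/2$ rounds cost at least $g/4$ each. The expected regret is therefore at least a constant times $gT$. Substituting $n\le2\ell T/N$ proves the theorem. ∎
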